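# POLYNOMIALLY MANY PRIORITISED THRESHOLD RULES CAN NEED NEARLY THE FULL PRECISION OF A NEURON

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper shows that priorities save little precision when a typical neuron is rewritten as a single layer of threshold rules. Fix any number format with $\ell$ bits. Let $n$ be large, $s\ge n$, and $M$ a prime with $\ell\log^{15}s\le\log M\le n/\log^{18}s$. Then almost every vector of $n$ weights in $\{0,\dots,M-1\}$ has a threshold for which no $s$ prioritised rules in that format decide every input as the neuron does. The same holds for winner-take-all over affine scores. Hence some threshold functions need resolution $n/\mathrm{polylog}\,n$ in every nearest neighbour representation of polynomial size, which refutes a conjecture of Kilic, Sima and Bruck.

## 1. INTRODUCTION

Metalevel priorities allow simple rules to express decisions that would otherwise need very large weights. D'Avila Garcez, Broda and Gabbay [7] asked what the signed weights into an output neuron mean, and proposed to read them as Nute's superiority relation [16]. They translate priorities into weights. Knowledge extraction needs the opposite translation, from a neuron to prioritised rules with short weights, such as M-of-N rules [19].

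In this paper, we bound the precision that such a translation can save. The rules read the inputs directly and must decide every input correctly. Their weights may be fixed-point, floating-point, rational or drawn from a codebook, provided the format is chosen before the neuron. Throughout, logarithms are binary.

We show that, in the range given in the abstract, $s$ rules reduce the number of bits per weight by at most a factor $O(\log^{15}s)$, for almost every weight vector and a suitable threshold. In particular, polynomially many rules can need $n/\mathrm{polylog}\,n$ bits per weight. This is optimal up to the polylogarithmic factor, since a single rule never needs more than $O(n\log n)$ bits [15].

For a single rule, the matching lower bound is due to Håstad [12]. Earlier lower bounds for lists of threshold rules use monochromatic rectangles [6, 20] or unbounded-error communication [21], and a neuron is easy in both senses. It was asked in [6] whether large weights add power to such lists, and a related question about nearest neighbour representations appears in [8]. Some neurons need exponentially many Boolean anchors [10], but Kilic, Sima and Bruck [14] conjectured that polynomially many rational anchors of $O(\log n)$ bits per coordinate always suffice. Our theorem answers both questions and refutes the conjecture.

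Section 2 expresses priorities as scores. Section 3 proves the lower bound, derives its consequences, and shows that it fails once a rule may contain two inequalities. Section 4 concludes and lists open problems.

## 2. PRIORITIES AS SCORES

A neuron with weights $w$ and threshold $\theta$ computes the function $f_{w,\theta}$ on $\{0,1\}^n$ that equals 1 if $w\cdot x\ge\theta$, and 0 otherwise. For an output neuron of [7], $x$ records which hidden neurons are active. We write the head of a rule as 1 or 0, for a literal or its explicit negation.

**Example 2.1.** *Consider the rules $r_1:\ \to0$, $\ r_2: x_1+x_2+x_3\ge2\to1$ and $r_3: x_4\ge1\to0$, with $r_3\succ r_2\succ r_1$. Give them the scores $1$, $\ 4(x_1+x_2+x_3)-6$ and $14x_4-7$. At every input, the highest applicable rule has the largest score.*

**Definition 2.1.** *A* format *is a finite nonempty set $\Lambda\subset\mathbb R$. In the following two kinds of* theory over $\Lambda$*, each $v_i$ is a real multiple of a vector in $\Lambda^n$, and each $t_i$ is any real number.*

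1. *A* static theory *has rules with bodies $v_i\cdot x\ge t_i$ and an acyclic superiority relation. It concludes $e$ at $x$ if some applicable rule has head $e$, and every applicable rule with the other head is inferior to an applicable rule with head $e$.*
2. *A* dynamic theory *has rules whose bodies are conjunctions of literals, and rule $i$ has priority $v_i\cdot x+t_i$. It concludes $e$ at $x$ if some rule applies, and all applicable rules of greatest priority have head $e$.*

*A theory* computes $f$ *if it concludes $f(x)$ at every $x$.*

Static theories use team defeat [1], and include all linear and partial orders. Dynamic theories are a simple model of priorities that depend on the facts, in the spirit of [17]. Both reduce to the following form of the min-plus threshold functions of [11].

**Definition 2.2.** *A* score system *is a list of rules, each with a head and an affine score $F_i(x)=v_i\cdot x+t_i$. It computes $f$ on a set $X$ if, for each $x\in X$, every rule of maximum score has head $f(x)$.*

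*A* dictionary of rate $\ell$ *is a family $\mathcal D$ of at most $2^{\ell n}$ linear subspaces of $\mathbb R^n$, each of dimension at most $\ell$. A system is* over $\mathcal D$ *if each $v_i$ lies in a member of $\mathcal D$.*

Thus each rule may use $\ell$ bits per weight on average, together with $\ell$ free real parameters and a free bias.

**Lemma 2.1.** *For each format $\Lambda$ there is a dictionary $\mathcal D$ of rate $\lceil\log|\Lambda|\rceil+2$ with the following property. If a theory over $\Lambda$ with $s$ rules computes $f$, so does a score system over $\mathcal D$ with $s$ rules. For static theories, rate $\max(1,\lceil\log|\Lambda|\rceil)$ suffices.*

*Proof.* For a static theory, number the rules along a linear extension of $\succ$, with superior rules last. The last applicable rule has the correct head, since no applicable rule is superior to it. Lower each $t_i$ slightly, so that $v_i\cdot x-t_i$ is positive where the rule applies and negative elsewhere. For large $A$, the scores $A^i(v_i\cdot x-t_i)$ select the last applicable rule. Take for $\mathcal D$ the spans of single vectors of $\Lambda^n$.

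For a dynamic theory, subtract from each priority $A$ times the number of false literals in the body. Take for $\mathcal D$ the spans of one vector of $\Lambda^n$ and one of $\{0,\pm1\}^n$. This dictionary serves for static theories too. ∎

**Notation:** Let $M$ be prime, and let $\|\cdot\|$ denote distance to the nearest integer. For nonempty $\Gamma\subseteq\mathbb Z_M$, the *Bohr set* of rank $|\Gamma|$ and radius $\rho$ is
$$B(\Gamma,\rho)=\{u\in\mathbb Z_M:\ \|\xi u/M\|<\rho\text{ for all }\xi\in\Gamma\}.$$
All ranks will be at most a number $r$ fixed below. We call $B(\Gamma,\rho)$ *regular* if $|B(\Gamma,(1+\gamma)\rho)|\le(1+100r\gamma)|B(\Gamma,\rho)|$ for $0\le\gamma\le1/(100r)$. We use three standard facts ([4]; see [18, Section 4.4]):

- (B1) $|B(\Gamma,\rho)|\ge\rho^rM$ for $\rho\le1$.
- (B2) $|B(\Gamma,2\rho)|\le4^r|B(\Gamma,\rho)|$. Hence $|B(\Gamma,\lambda\rho)|\le(2\lambda)^{2r}|B(\Gamma,\rho)|$ for $\lambda\ge1$.
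- (B3) For $0<\rho<1$, some $B(\Gamma,\rho')$ with $\rho\le\rho'\le2\rho$ is regular.

## 3. READING A NEURON AS PRIORITIES

How much of the precision of a neuron can be moved into a priority relation? For some neurons, all of it can.

**Example 3.1.** *A neuron that tests $y\ge z$ for two $m$-bit numbers needs weights exponential in $m$. The rules $y_i-z_i\ge1\to1$ and $z_i-y_i\ge1\to0$, ordered by the significance of $i$ and placed above a default rule, do the same with weights $0,\pm1$.*

Our main theorem says that this behaviour is exceptional.

**Theorem 3.1.** *Let $n$ exceed a suitable absolute constant. Let $s\ge n$ and $\ell\ge1$ be integers, and let $M$ be a prime with*
$$\ell\log^{15}s\le\log M\le n/\log^{18}s.$$
*Let $\mathcal D$ be a dictionary of rate $\ell$. For all but a fraction $1/M$ of the vectors $w\in\{0,\dots,M-1\}^n$, there is an integer $\theta$ such that every score system over $\mathcal D$ computing $f_{w,\theta}$ on $\{0,1\}^n$ has more than $s$ rules.*

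The proof proceeds in $O(\log s)$ rounds. Each round fixes some inputs, restricts the others, and eliminates a constant fraction of the rules. The fixed inputs have two tasks. They must favour one rule over many others, and they must give the weighted sum a prescribed value, so that the remaining problem stays hard. Lemma 3.3 shows that these tasks are compatible.

Put $\kappa=10^{-3}$ and define, in order,
$$T=\lceil(2/\kappa)\ln s\rceil,\quad d=(T+1)^2+1,\quad r=1+4T(d+1),\quad R=T^8,$$
$$K=4RT+1,\quad b=\lfloor n/K\rfloor,\quad Q=(8R)^{2r},\quad \eta=\kappa2^{-d-4}Q^{-2},\quad\gamma=\eta2^{-2d-10}/r,$$
$$\Theta=2^{68\ell K},\quad H=\lceil145\,\Theta\,2^{dR}/\eta\rceil,\quad J=5(H+2)^2,\quad\delta=\gamma/(28KJ).$$
Then $T=O(\log s)$, $r=O(T^3)$ and $\log(1/\eta)=O(T^3\log T)$. Both $\log H$ and $\log(1/\delta)$ are $O(\ell T^{10})$. For large $n$, the hypotheses of the theorem therefore give
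$$R\ge r,\qquad R\ge2+8(d+2)^2\ln(2^{d+1}/\eta),\tag{1}$$
$$RM^R\le2^{b/2},\qquad H+6\le2^n,\qquad n\le\min(M,2^T),\tag{2}$$
$$\delta^{Tr}M>2^d.\tag{3}$$

Divide the first $Kb$ inputs into $K$ *blocks* of size $b$. Divide the blocks after the first into $4T$ *groups* of $R$ consecutive blocks. A *box* on some blocks is a product of nonempty *sides* $X_j\subseteq\{0,1\}^b$, one for each of those blocks. We regard vectors on some blocks as vectors of $\{0,1\}^n$ that vanish elsewhere. Write $S(x)=w\cdot x$. All congruences are modulo $M$.

### 3.1. Random Weights.

The randomness of $w$ is used only in the next lemma. Part (ii) says that a vector from the dictionary is poor at locating $S(z)$ along an arithmetic progression.

**Lemma 3.1.** *With probability at least $1-1/M$, a uniform $w$ has the following properties.*

*(i) In each block, each residue modulo $M$ is the sum $S(x_j)$ of at most $2^{b+1}/M$ vectors $x_j$.*

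*(ii) Take any group, any Bohr set $B$ of rank at most $r$, and a translate $B_j$ of $B$ for each block $j$ of the group. Take any $\sigma^*,u^*\in\mathbb Z_M$, any $c\in\mathbb R$, and any $h\in V+V'$ with $V,V'\in\mathcal D$. Then at most*
$$\frac{12\,\Theta}{|B|}\Big(\frac{2^b|B|}{M}\Big)^R$$
*vectors $z$ on the group satisfy both of the following:*

- *$S(z_j)\bmod M\in B_j$ for all $j$;*
- *for some integer $k\in[1,H]$, $\ |h\cdot z+c-k|<3$ and $S(z)\equiv\sigma^*+ku^*$.*

*Proof.* Distinct nonzero Boolean vectors are linearly independent over $\mathbb Z_M$, so their sums are pairwise independent and uniform. By Chebyshev's inequality, (i) fails for a given block and residue with probability at most $4M/2^b$. By (2), it fails somewhere with probability at most $1/(2M)$.

For (ii), first fix all the data. For each $z$, at most six values of $k$ are possible. The conditions therefore require the vector of block sums of $z$ to lie in a set $E(z)\subseteq\mathbb Z_M^R$ of size at most $A=6|B|^{R-1}$, which does not depend on $w$. Let $Y$ be the fraction of vectors $z$ for which this happens.

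Put $m=\lfloor b/2\rfloor$ and draw independent uniform vectors $z^1,\dots,z^m$ on the group. Condition on the vectors before $z^i$ and on their block sums. A subspace of dimension at most $m$ contains at most $2^m$ Boolean vectors. Hence, except with probability $R2^{m-b}\le M^{-R}$, every block of $z^i$ lies outside the $\mathbb Z_M$-span of the corresponding earlier blocks. In that case its vector of block sums is uniform. Thus $\mathbb E\,Y^m\le(2A/M^R)^m$. Since $m\ge n/(4K)$,
$$\Pr[Y>2\Theta A/M^R]\le\Theta^{-m}\le2^{-17\ell n}.$$

It remains to count the possible maps $E$. There are at most $KM^{r+R+3}\le2^{2n}$ choices of the group, $B$, its translates, $\sigma^*$ and $u^*$. There are at most $2^{2\ell n}$ choices of $V,V'$.

Given these, $E$ is determined by the signs of $h\cdot z+c-k'$, for all $z$ and all integers $k'\in[-2,H+3]$. These are $N\le2^{2n}$ affine functions of $(h,c)$ on a space of dimension at most $2\ell+1$. They have at most $(2N+1)^{2\ell+1}\le2^{12\ell n}$ sign patterns.

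So there are at most $2^{16\ell n}$ maps, and (ii) fails with probability at most $2^{-n}\le1/(2M)$. ∎

From now on, fix $w$ with these two properties. Call a side $X_j$ *$(B,\beta)$-dense* if its sums modulo $M$ lie in a translate of $B$ and $|X_j|\ge\beta2^b|B|/M$. By (i), if $X_j$ is $(B,2^{1-d})$-dense, then the sum of a uniform element of $X_j$ takes each residue with probability at most $2^d/|B|$.

### 3.2. Sums over a Group.

The sum over a group has many approximate periods. The argument follows those of Bourgain [4] and Chang [5]. What matters for us is that the rank grows only additively.

**Lemma 3.2.** *Let $B=B(\Gamma,\rho)$ be regular, of rank at most $r$, with $\rho\le1$. Let $\pi_1,\dots,\pi_R$ be distributions on $\mathbb Z_M$, each supported in a translate of $B$ and bounded by $2^d/|B|$. Let $\pi$ be their convolution. There is $\Delta\subseteq\mathbb Z_M$ with $|\Delta|\le d+1$ such that*
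$$|\pi(\sigma+u)-\pi(\sigma)|\le\eta/|B|\quad\text{for all }\sigma\in\mathbb Z_M,\ u\in B(\Gamma\cup\Delta,\gamma\rho).$$

*Proof.* Write $\chi_\xi(\sigma)=e^{2\pi i\xi\sigma/M}$ and $\hat\pi_j(\xi)=\sum_\sigma\pi_j(\sigma)\chi_\xi(\sigma)$. Define $|\xi|_*\ge0$ by
$$|\xi|_*^2=\frac1{R-2}\sum_{j=3}^R\big(1-|\hat\pi_j(\xi)|^2\big).$$
The $j$-th term is $\frac12\mathbb E|1-\chi_\xi(\sigma-\sigma')|^2$ for independent $\sigma,\sigma'\sim\pi_j$. Hence $|\cdot|_*$ is subadditive, by Minkowski's inequality.

Let $\Sigma$ be the set of $\xi$ with $|\xi|_*\le1/(2d+4)$. Call $\xi$ *old* if $|\sum_{\sigma\in B}\chi_\xi(\sigma)|\ge2^{-d-2}|B|$. Choose a maximal sequence $\Delta$ in $\Sigma$ such that no combination of its terms with coefficients $0,\pm1$, not all zero, is old.

Suppose that $\Delta$ has at least $d+2$ terms. The $2^{d+2}$ subset sums $\zeta$ of its first $d+2$ terms satisfy $|\zeta|_*\le1/2$. So $\sum_\zeta|\hat\pi_j(\zeta)|^2\ge3\cdot2^d$ for some $j$.

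Under the uniform measure on any translate of $B$, the Gram matrix of the characters $\chi_\zeta$ has unit diagonal and other entries of modulus below $2^{-d-2}$. Its norm is thus at most 2. Bessel's inequality gives
$$\sum_\zeta|\hat\pi_j(\zeta)|^2\le2|B|\sum_\sigma\pi_j(\sigma)^2\le2^{d+1},$$
a contradiction. Hence $|\Delta|\le d+1$. By maximality, each $\xi\in\Sigma$ is an old frequency plus a $\{0,\pm1\}$-combination of $\Delta$.

Let $u\in B(\Gamma\cup\Delta,\gamma\rho)$. By regularity, $B$ and $B+u$ differ in at most $200r\gamma|B|$ elements. So $|1-\chi_\xi(u)|\le800r2^d\gamma$ for old $\xi$. For $\xi\in\Delta$, we have $|1-\chi_\xi(u)|\le7\gamma$. Consequently,
$$|1-\chi_\xi(u)|\le2^{d+10}r\gamma=\eta2^{-d}\qquad(\xi\in\Sigma).$$
For $\xi\notin\Sigma$, (1) gives
$$\prod_{j\ge3}|\hat\pi_j(\xi)|\le\exp\Big(-\frac{R-2}{8(d+2)^2}\Big)\le\eta2^{-d-1}.$$
By Fourier inversion, Cauchy–Schwarz and Parseval,
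$$|\pi(\sigma+u)-\pi(\sigma)|\le\eta2^{-d}\cdot\frac1M\sum_\xi|\hat\pi_1(\xi)\hat\pi_2(\xi)|\le\frac\eta{|B|}.\qquad∎$$

### 3.3. Nearby Sums.

Let $B=B(\Gamma,\rho)$ be as in Lemma 3.2. Let $Z=Z_1\times\dots\times Z_4$ be a box on four groups, with all sides $(B,2^{1-d})$-dense. Let $p_a$ be the law of $S\bmod M$ on $Z_a$, and let $p$ be its law on $Z$.

Apply Lemma 3.2 to each group. Let $\Gamma'$ be the union of $\Gamma$ and the four sets $\Delta$, and put $U=B(\Gamma',\gamma\rho)$. Then
$$|p_a(\sigma+u)-p_a(\sigma)|\le\eta/|B|\qquad(u\in U),\tag{4}$$
and the same bound holds for $p$. By (B2), each of these laws is supported on at most $Q|B|$ residues.

Call $\sigma$ *heavy* if $p(\sigma)\ge1/(2Q|B|)$. For heavy $\sigma$, let $\mu_\sigma$ be the uniform distribution on $\{z\in Z:S(z)\equiv\sigma\}$.

**Lemma 3.3.** *Let $\sigma$ and $\sigma+u$ be heavy, and suppose that $mu\in U$ for all integers $m$ with $|m|\le7J$. For all $V,V'\in\mathcal D$, $h\in V+V'$ and $t\in\mathbb R$,*
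$$\mu_\sigma(h\cdot z\ge t)+\mu_{\sigma+u}(h\cdot z\le t)\ge\kappa.$$

*Proof.* Suppose that the left side is less than $\kappa$. We show that $h$ then locates the sum along a long progression, contrary to Lemma 3.1(ii). The use of medians below is analogous to the use of majorities in linearity testing [3].

*Step 1: Fixing a window.* A *configuration* is a list of four group sums modulo $M$. It has *level* $\varepsilon\in\{0,1\}$ when we view it as having total $\sigma+\varepsilon u$. Call a sum $\sigma_a$ *light* if $p_a(\sigma_a)<\eta/|B|$.

Define the *error* of a configuration to be 1 if one of its sums is light. Otherwise, it is the probability that a uniform $z\in Z$ with these four sums has $h\cdot z\ge t$ (at level 0) or $h\cdot z\le t$ (at level 1).

Let $\nu_\varepsilon$ be the law of the configuration under $\mu_{\sigma+\varepsilon u}$. It gives $(\sigma_a)$ the mass $\prod_ap_a(\sigma_a)/p(\sigma+\varepsilon u)$. The convolution of three of the $p_a$ is bounded by $2^d/|B|$. So the $\nu_\varepsilon$-probability of containing a light sum is at most
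$$4\cdot Q\eta\cdot\frac{2^d}{|B|}\cdot2Q|B|=\frac\kappa2.$$

Draw $(\sigma_a)$ from $\nu_0$. For an integer vector $P\in[-2J,2J]^3$, consider the configuration of level $\varepsilon$ given by
$$(P,\varepsilon)=\big(\sigma_1+P_1u,\ \sigma_2+P_2u,\ \sigma_3+P_3u,\ \sigma_4+(\varepsilon-P_1-P_2-P_3)u\big).$$
All four shifts lie in $U$. Shift the factors of $\prod_ap_a$ one at a time, and use (4) for the shifted factor. The other three factors sum to 1 over the configurations with a given total. The unnormalised masses therefore change by at most $4\eta/|B|$ in $\ell_1$.

It follows that the law of $(P,\varepsilon)$ is within total variation distance $8Q\eta\le\kappa/2$ of $\nu_\varepsilon$. The expected errors of $(P,0)$ and $(P,1)$ thus add up to at most $3\kappa$.

Fix $(\sigma_a)$ so that this bound holds on average over $P$. Consider any two integer translates of $[-J,J]^3$ inside $[-2J,2J]^3$. The average error at level 0 on one, plus the average error at level 1 on the other, is at most $24\kappa$.

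*Step 2: Comparing increments.* For $a\le3$ and $|m|\le J$, define a random variable $D_a(m)$ as follows. Choose an integer $P_a$ uniformly in $[-J,J]$. Choose $z_a,z'_a\in Z_a$ independently and uniformly subject to
$$S(z_a)\equiv\sigma_a+P_au,\qquad S(z'_a)\equiv\sigma_a+(P_a+m)u,$$
using an arbitrary fixed element when the required set is empty. Put $D_a(m)=h\cdot(z'_a-z_a)$. Different values of $a$ use independent choices. Let $\alpha_a(m)$ be a median of $D_a(m)$.

If $m_1+m_2+m_3=1$, the configurations $(P,0)$ and $(P+(m_a),1)$ have the same fourth sum. We may use the same $z_4$ in both. Step 1 then gives
$$\Pr\Big[\sum_aD_a(m_a)\le0\Big]\le24\kappa\qquad\text{if }\sum_am_a=1.\tag{5}$$
Exchanging the levels gives
$$\Pr\Big[\sum_aD_a(m_a)\ge0\Big]\le24\kappa\qquad\text{if }\sum_am_a=-1.\tag{6}$$
Since $24\kappa<1/8$, independence shows that $\sum_a\alpha_a(m_a)$ is positive in the first case and negative in the second. Use the same $m_1$ in both cases. Whenever all the arguments and $m_1=1-m_2-m_3$ lie in $[-J,J]$, we obtain
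$$\alpha_2(m_2)+\alpha_3(m_3)>\alpha_2(m'_2)+\alpha_3(m'_3)\quad\text{if }m_2+m_3=m'_2+m'_3+2.\tag{7}$$

*Step 3: The medians are almost linear.* Put $G=(H+2)^2$. Let $i,i',m\ge0$ be integers with $i+m+4\le4G$ and $i'+m\le4G$. Two applications of (7) give
$$\alpha_2(i+m+4)-\alpha_2(i)>\alpha_3(m+2)-\alpha_3(0)>\alpha_2(i'+m)-\alpha_2(i').$$
Define $g(k)=\alpha_2(4k)$ for $0\le k\le G$. Then every increment of $g$ over $m+1$ steps exceeds every increment over $m$ steps. In particular, $g$ is strictly increasing. Put $\lambda=(g(G)-g(0))/G>0$.

Let $1\le m\le H+1$, so that $m(m+1)\le G$. Packing intervals of length $m$ into $[0,G]$ shows that some $m$-step increment is at most $\lambda G/\lfloor G/m\rfloor\le\lambda(m+1)$. Covering $[0,G]$ by such intervals shows that some $m$-step increment is at least $\lambda G/\lceil G/m\rceil\ge\lambda(m-1)$.

Compare $g(k)-g(0)$ with these increments for $m=k+1$ and, when $k\ge2$, for $m=k-1$. We obtain
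$$|g(k)-g(0)-\lambda k|<2\lambda\qquad(0\le k\le H).\tag{8}$$

*Step 4: Locating the sum.* Let $1\le k\le H$. Apply (5) to $(1-4k,4k,0)$ and (6) to $(1-4k,4k-2,0)$. Each of $D_2,D_3$ lies on a prescribed side of its median with probability at least $1/2$. Also, $\alpha_2(4k-2)>g(k-1)$ by (7). Hence, except with probability $192\kappa$,
$$g(k-1)<-D_1(1-4k)-\alpha_3(0)<g(k).$$
By (8), this implies
$$|h'\cdot z'_1+c-k|<3,\quad\text{where }h'=-\frac h\lambda,\quad c=\frac{h\cdot z_1-\alpha_3(0)-g(0)}\lambda.\tag{9}$$
By Step 1, the sum prescribed for $z'_1$ is light with probability at most $24\kappa$. So, with probability at least $1/2$, that sum is not light and (9) holds.

The law of $(P_1,z_1)$ does not depend on $k$. We may therefore fix this pair so that these probabilities add up to at least $H/2$ over $k$. This fixes $c$. The sum prescribed for $z'_1$ is now $\sigma^*+ku^*$, with $\sigma^*=\sigma_1+(P_1+1)u$ and $u^*=-4u$.

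A sum that is not light is attained by at least $\eta|Z_1|/|B|$ vectors, and each vector satisfies (9) for at most six values of $k$. The number of vectors counted in Lemma 3.1(ii) is therefore at least
$$\frac{H\eta|Z_1|}{12|B|}\ge\frac{H\eta2^{-dR}}{12|B|}\Big(\frac{2^b|B|}M\Big)^R.$$
Since $H\eta2^{-dR}>144\,\Theta$, this contradicts that lemma. ∎

### 3.4. Eliminating Rules.

The next lemma is a form of duality for the transportation problem (compare [2]).

**Lemma 3.4.** *Let $g_1,\dots,g_q$ be real functions on a finite nonempty set $Y$. There are $c_1,\dots,c_q\in\mathbb R$ such that each $g_i+c_i$ attains $\max_l(g_l+c_l)$ on at least $|Y|/q$ points.*

*Proof.* The function $\mathbb E_y\max_l(g_l(y)+c_l)-\frac1q\sum_lc_l$ of $(c_l)$ is convex, piecewise linear and bounded below. It therefore has a minimum. There, its right derivative in $c_i$ is nonnegative. This derivative is the fraction of points at which $i$ attains the maximum, minus $1/q$. ∎

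For each block $j$, divide $[0,bM)$ into $bK$ half-open intervals of length $M/K$. Let $X_j^0$ consist of the vectors whose sums lie in the most popular interval. Then $|X^0_j|\ge2^b/n$. Moreover, two points of a box with sides contained in the $X_j^0$ have equal sums whenever they have congruent sums.

Say that a box $X$ has *stage* $\tau$, where $0\le\tau\le T$, if the following hold:

- $X$ is a box on the first $4R(T-\tau)+1$ blocks, with $X_j\subseteq X_j^0$;
- all its sides are $(B,2^{-(\tau+1)(T+1)})$-dense for one regular Bohr set $B$;
- $B$ has rank at most $1+4\tau(d+1)$ and radius in $[\delta^\tau,1]$.

The sides of such a box are $(B,2^{1-d})$-dense. By (2), the box $\prod_jX_j^0$ has stage 0, with $B=B(\{0\},1)=\mathbb Z_M$.

Call $\theta$ *hard* for a box $X$ of stage $\tau$ if $\theta\in S(X)$ and every system over $\mathcal D$ computing $f_{w,\theta}$ on $X$ has at least $1+(1-\kappa/2)^{\tau-T}$ rules.

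- **Threshold Selection Algorithm**

1. Given a box $X$ of stage $\tau<T$, with Bohr set $B=B(\Gamma,\rho)$, write $X=Y\times Z$, where $Z$ is on the last four groups. Form $p$, $\Gamma'$ and $U$ as in section 3.3.
2. Using (B3), choose a regular $B'=B(\Gamma',\rho')$ with $\delta\rho\le\rho'\le2\delta\rho$.
3. For each side $Y_j$, choose the translate of $B'$ containing the sums of the most elements of $Y_j$. Let $Y'_j$ consist of these elements, and put $Y'=\prod_jY'_j$.
4. Choose any $y^0\in Y'$, and choose $z^0\in Z$ whose sum modulo $M$ maximises $p$. Return $\theta=S(y^0)+S(z^0)$.

*Proof of Theorem 3.1.* We show by downward induction on $\tau$ that every box of stage $\tau$ has a hard threshold. At stage 0 this suffices, because $(1-\kappa/2)^{-T}\ge e^{\kappa T/2}\ge s$.

Basis: Let $\tau=T$. By (B1) and (3), $|B|>2^d$. So $S$ is not constant on $X$. For $\theta=\max S(X)$, the neuron takes both values on $X$, and two rules are needed.

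Inductive Step: Let $\tau<T$, and run the algorithm. We first record two properties of $Y'$.

Regularity gives $|B+B'|\le2|B|$. At most $2|B|$ translates of $B'$ therefore meet the sums of $Y_j$, and each such sum lies in $|B'|$ of them. Hence
$$|Y'_j|\ge|Y_j|\,|B'|/(2|B|).\tag{10}$$
If $y,y'\in Y'$, then $S(y)-S(y')$ lies in $B(\Gamma',2K\rho')$ modulo $M$. By the choice of $\delta$,
$$m\,(S(y)-S(y'))\bmod M\in U\qquad(|m|\le7J).\tag{11}$$

Let a system over $\mathcal D$ with scores $F_i(x)=v_i\cdot x+t_i$, $1\le i\le q$, compute $f_{w,\theta}$ on $X$. We may assume that $q\le2^T$, since otherwise the required bound holds.

For each side $Y'_j$, apply Lemma 3.4 to the functions $v_i\cdot y_j$. We obtain numbers $c_{ij}$ and sets $C_{ij}\subseteq Y'_j$, of size at least $2^{-T}|Y'_j|$, on which $i$ maximises $v_i\cdot y_j+c_{ij}$. By (10), each $C_i=\prod_jC_{ij}$ is a box of stage $\tau+1$, with Bohr set $B'$. By induction, it has a hard threshold $\theta_i=S(y^i)$, with $y^i\in C_i$.

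Put $G_i(z)=F_i(z)-\sum_jc_{ij}$. For $y\in C_i$, $z\in Z$ and every $l$,
$$F_i(y+z)-F_l(y+z)\ge G_i(z)-G_l(z).\tag{12}$$

Let $\sigma_i$ be the residue of $\theta-\theta_i$. By (11), it differs from $S(z^0)$ by an element of $U$. So $p(\sigma_i)\ge1/(Q|B|)-\eta/|B|$, and $\sigma_i$ is heavy. By (11) again, Lemma 3.3 applies to every pair $\sigma_i,\sigma_l$, with $h=v_i-v_l$. It gives
$$\mu_{\sigma_i}(G_i\ge G_l)+\mu_{\sigma_l}(G_l\ge G_i)\ge\kappa.$$
Sum this over all pairs $i<l$. By averaging, there are an index $i$ and a point $z\in Z$ with $S(z)\equiv\sigma_i$ such that $G_i(z)\ge G_l(z)$ for at least $\kappa(q-1)/2$ indices $l\ne i$.

The points $y^i+z$ and $y^0+z^0$ of $X$ have congruent sums, so $S(z)=\theta-\theta_i$ as integers. The scores $y\mapsto F_l(y+z)$ therefore compute $f_{w,\theta_i}$ on $C_i$. They still form a system over $\mathcal D$, since only their biases have changed.

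By (12), at least $\kappa(q-1)/2$ of the other rules never score more than rule $i$ on $C_i$. Delete them. The maximum score is unchanged, so the remaining system is still correct. Since $\theta_i$ is hard,
$$(1-\kappa/2)(q-1)\ge(1-\kappa/2)^{\tau+1-T}.$$
Thus $\theta$ is hard for $X$, and the induction is complete. ∎

### 3.5. Consequences.

If $1\le\ell\le n/(2\log^{33}s)$, Bertrand's postulate supplies a prime $M$ as required by Theorem 3.1. Lemma 2.1 then yields the following.

**Corollary 3.1.** *Let $n$ be sufficiently large and $s\ge n$. For every format $\Lambda$ with $\log|\Lambda|\le n/(2\log^{33}s)-3$, some neuron with $n$ inputs is computed by no static or dynamic theory over $\Lambda$ with at most $s$ rules.*

For instance, with $n^{1/35}$ bits per weight, some neuron needs at least $2^{n^{1/34}}$ rules.

A linear decision list is a linearly ordered static theory. Taking $\Lambda$ to be a range of integers shows that polynomial-length lists with polynomial weights do not even contain all threshold functions. So weights do matter in linear decision lists, which answers the question in [6]. By [8, Corollary 3], the classes $\overline{\mathsf{HNN}}$ and $\overline{\mathsf{NN}}$ defined there are different too.

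A *nearest neighbour representation* of $f$ is a set of labelled anchors in $\mathbb R^n$ such that every anchor nearest to a Boolean input $x$ has label $f(x)$. Following [14], the *resolution* of a reduced fraction $a/a'$ is $\lceil\max(\log|a+1|,\log|a'+1|)\rceil$. The resolution of a representation is the maximum over all coordinates of its anchors. Different coordinates may have different denominators.

**Corollary 3.2.** *Let $n$ be sufficiently large and $s\ge n$. There is a threshold function on $n$ inputs for which every nearest neighbour representation with at most $s$ rational anchors has resolution greater than $n/(4\log^{33}s)-4$.*

*Proof.* Put $\varrho=n/(4\log^{33}s)-4$. We may assume that $\varrho\ge0$. At most $2^{2\varrho+4}$ rationals have resolution at most $\varrho$. The spans of the vectors with such coordinates form a dictionary of rate $\lceil2\varrho+4\rceil\le n/(2\log^{33}s)$. Minimising the distance from $x$ to an anchor $v$ is the same as maximising $2v\cdot x-v\cdot v$. Now apply Theorem 3.1. ∎

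Taking $s=\lceil n^{\log n}\rceil$ gives one sequence of threshold functions that needs resolution $n/\mathrm{polylog}\,n$ for every polynomial number of anchors. Two anchors of resolution $O(n\log n)$ always suffice [14]. The resolution needed in the worst case is therefore nearly linear, whereas [14] conjectures that it is logarithmic.

Finally, the restriction to one inequality per rule is necessary. The construction below uses the known technique of truncating the weights and reducing them modulo a small number [9, 13].

**Proposition 3.1.** *Let $w_1,\dots,w_n,\theta\in\{0,\dots,2^L-1\}$, with $L\ge1$. Then $f_{w,\theta}$ is computed by at most $3n^2L$ linearly ordered rules with bodies $v\cdot x=t$, where $v\in\{0,\dots,3n-1\}^n$.*

*Proof.* Put $s_k(x)=\sum_i\lfloor w_i/2^k\rfloor x_i-\lfloor\theta/2^k\rfloor$, so that $s_L=0$. If $s_k\ge1$ the neuron fires, and if $s_k\le-n$ it does not. The value $s_0$ always decides.

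If $s_{k+1}$ does not decide, it lies in $[1-n,0]$. Then $s_k$ lies in $[1-2n,n]$ and is determined by its residue modulo $3n$. That residue is determined by $v_k\cdot x$, where $v_k$ has entries $\lfloor w_i/2^k\rfloor\bmod3n$.

For each $k<L$, include a rule for each of the at most $3n^2$ values of $v_k\cdot x$ whose implied value of $s_k$ decides. Give higher priority to larger $k$. The highest applicable rule belongs to the largest $k$ for which $s_k$ decides, and it has the correct head. ∎

## 4. CONCLUSION

Linear priorities can be written as the weights of a neuron, but weights cannot in general be read back as priorities among a few simple threshold rules. In the range of Theorem 3.1, almost every weight vector has a threshold for which $s$ rules save only a factor polylogarithmic in $s$ in precision. This holds in any format fixed beforehand, whether the priorities are static or are affine in the facts. Rules that test an exact count behave differently, as Proposition 3.1 shows.

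The hard weights are obtained at random, and the exponents 15 and 18 have not been optimised. Finding explicit hard weights for rational anchors, and determining the exact factor that $s$ rules can save, remain open. Our proof also requires a theory to conclude the negated literal whenever the neuron is silent. It does not cover partially ordered theories that may simply draw no conclusion there.
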